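# Prophet inequalities for the marginal values of multiple exercise options with independent payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meinshausen and Hambly expressed the marginal value of the $n$-th exercise right as an infimum over a policy, which deletes $n-1$ dates, and a martingale. We determine how much of this result survives without these ingredients, for independent nonnegative payoffs and one exercise per date. Without both, the dual becomes the mean of the $n$-th largest payoff. We prove that the marginal value is at least half of this mean, and that one half is best possible for every $n$. If only the martingale is omitted, the dual remains an upper bound, and its worst-case ratio to the marginal value, over all horizons, has exact order $n^{1/3}$. An example shows that the first result fails, with any constant, when several rights may be used on the same day.

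## 1 Introduction

The holder of a swing option or a chooser cap exercises when the current payoff exceeds the marginal value of the right that would be spent. Marginal values are harder to bound than prices. The marginal value $\Delta V^n=V^n-V^{n-1}$ is the difference of two optimal values, so the return of a good policy does not bound it from below, and extra information need not increase it.

Meinshausen and Hambly [15] extended the duality of [8], [16] to this quantity. Their Theorem 3.1 states that
$$
\Delta V^n=\inf_{\pi}\inf_{M}\mathbb E\Big[\max_{t\notin\pi}(Z_t-M_t)\Big], \tag{1}
$$
where $Z$ is the payoff process, $\pi$ is a set of $n-1$ dates chosen without foresight, and $M$ is a martingale started at zero. Volume constraints were added in [2], [4], and a dual for the total value that uses only martingales was given in [17].

We ask how far (1) can be simplified. For one right and independent nonnegative payoffs the answer is classical: setting $M=0$ costs at most a factor of two, by the prophet inequality of Krengel, Sucheston and Garling [14]. For $n\ge2$ there are two versions of the question. We can discard the martingale alone, or we can also let $\pi$ see the future, which leaves the mean of the $n$-th largest payoff $Z_{(n)}$.

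We answer both for independent nonnegative payoffs with one exercise per date:
$$
\mathbb E Z_{(n)}\le 2\,\Delta V^n,
\qquad
\inf_\pi\mathbb E\Big[\max_{t\notin\pi}Z_t\Big]\le(3n^{1/3}+6)\,\Delta V^n .
$$
The constant $2$ is optimal for every $n$, and the order $n^{1/3}$ is optimal. The first inequality follows from a reduction of the $n$-th right to a single stopping problem with *independent* payoffs. The deletion in (1) also produces a single stopping problem, but it destroys independence.

There are many prophet inequalities involving several choices. Kennedy [11] compares one choice with the sum of the largest order statistics, and [3] treats a holder who keeps the best of several choices. The total value $V^n$ is compared with the expected maximum in [13]. It is at least $(1-\delta_n)\sum_{m\le n}\mathbb EZ_{(m)}$ with $\delta_n$ of order $n^{-1/2}$ [1], and decreasing weighted sums are treated for identically distributed payoffs in [5]. These results concern totals. Subtracting the bounds for $n$ and $n-1$ gives only $\Delta V^n\ge\mathbb EZ_{(n)}-\delta_n\sum_{m\le n}\mathbb EZ_{(m)}$, which says nothing once $n\delta_n\ge1$.

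The closest work is the residual prophet inequality of Correa, Perez-Salazar, Pizarro and Ziliotto [6], which also has the benchmark $\mathbb EZ_{(n)}$. There the $n-1$ largest payoffs are deleted with hindsight, and a holder who knows which variables were deleted can guarantee only the fraction $1/(n+1)$. Our first inequality shows that against deletion without foresight the fraction is $1/2$. To our knowledge, no bound on $\mathbb EZ_{(n)}/\Delta V^n$ that is uniform in $n$ was known.

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples that mark the limits of the first inequality. The two theorems are proved in Sections 5 and 6.

## 2 Preliminaries

The exercise dates are $1,\dots,T$. Except in Section 4.2, the discounted payoffs $Z_1,\dots,Z_T$ are independent, nonnegative and integrable. They need not have the same law. We put $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$, and we write $Z_{(1)}\ge\dots\ge Z_{(T)}$ for the ordered payoffs. Throughout, $1\le n\le T$.

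A *policy* is a random set $\pi$ of dates with $\{t\in\pi\}\in\mathcal F_t$ for all $t$. Let $\Pi_m$ be the set of policies with $|\pi|\le m$. For $m\le T$, such a policy can be enlarged to one with exactly $m$ dates, as required in [15], by exercising whenever the rights left equal the dates left.

**Definition 2.1 (Marginal value)** *For $0\le t\le T$ let*
$$
v_t^m=\sup_{\pi\in\Pi_m}\mathbb E\sum_{s\in\pi,\ s>t}Z_s\quad(m\ge0),
\qquad
g_t^m=v_t^m-v_t^{m-1}\quad(m\ge1),
$$
*and let $g_t^0=\infty$. The value of $n$ rights is $V^n=v_0^n$, and the marginal value is $\Delta V^n=g_0^n$.*

Note that $g_t^m=0$ for $m>T-t$. The following recursion goes back to Derman, Lieberman and Ross [7].

**Lemma 2.2** *We have $g_t^1\ge g_t^2\ge\dots\ge0$, and*
$$
g_{t-1}^m=\mathbb E\big[\text{the $m$-th largest of } Z_t,g_t^1,g_t^2,\dots\big]. \tag{2}
$$
*With $m$ rights left, it is optimal to exercise at $t$ exactly when $Z_t>g_t^m$.*

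*Proof.* By dynamic programming and independence, $v_{t-1}^m=\mathbb E\max\{Z_t+v_t^{m-1},v_t^m\}$, which gives the exercise rule. Suppose that $g_t^m$ is nonincreasing in $m$, as it is for $t=T$. Then the maximum is the sum of the $m$ largest entries of the list in (2). Taking differences gives (2), and with it the monotonicity at time $t-1$. □

We need only the easy half of (1), and we include a proof.

**Lemma 2.3** *Let the payoffs be nonnegative and integrable, but not necessarily independent, and let $\pi\in\Pi_{n-1}$. Then $\Delta V^n\le\mathbb E\max_{t\notin\pi}Z_t$. If $M$ is a nonnegative martingale with $Z_t\le M_t$ for all $t\notin\pi$, then $\Delta V^n\le M_0$.*

*Proof.* Let $\pi'\in\Pi_n$ be optimal. Let $\tau$ be the first date in $\pi'\setminus\pi$, or $\infty$ if there is none. Then $\tau$ is a stopping time and $\pi'\setminus\{\tau\}\in\Pi_{n-1}$. Hence $\Delta V^n\le\mathbb E[Z_\tau;\tau<\infty]$. Since $\tau\notin\pi$, the first claim follows at once and the second by optional stopping. □

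## 3 The main results

### 3.1 A lower bound for the marginal value

Our first theorem replaces the $n$-th right by a single right on smaller payoffs that are still independent. The proof is in Section 5.

**Theorem 3.1** *Let $Z_1,\dots,Z_T$ be independent, nonnegative and integrable, and let $1\le n\le T$. On an extension of the probability space there are independent random variables $\widetilde Z_1,\dots,\widetilde Z_T$, with $0\le\widetilde Z_t\le Z_t$, such that*
$$
\mathbb P(Z_{(n)}>u)\le\mathbb P\big(\max_t\widetilde Z_t>u\big)\quad\text{for all }u\ge0,
\qquad
\sup_\tau\mathbb E\widetilde Z_\tau\le\Delta V^n .
$$
*The supremum is over stopping times of the sequence $\widetilde Z$.*

Prophet inequalities for general independent payoffs therefore pass from the first right to every later one.

**Corollary 3.2** *Under the same assumptions, $\mathbb E(Z_{(n)}-\Delta V^n)^+\le\Delta V^n$. In particular,*
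$$
\mathbb EZ_{(n)}\le2\,\Delta V^n. \tag{3}
$$
*If the payoffs lie in $[0,1]$, then*
$$
\mathbb EZ_{(n)}\le2\,\Delta V^n-(\Delta V^n)^2\le\Delta V^n+\tfrac14. \tag{4}
$$
*For every $n$, the bounds (3) and (4) are best possible.*

*Proof.* Let $a_t$ be the value of one right on $\widetilde Z_{t+1},\dots,\widetilde Z_T$. Then $a_T=0$, $a_{t-1}-a_t=\mathbb E(\widetilde Z_t-a_t)^+$, and $a_t\le a_0\le\Delta V^n$. The usual telescoping argument gives
$$
\mathbb E(Z_{(n)}-\Delta V^n)^+
\le\mathbb E\big(\max_t\widetilde Z_t-\Delta V^n\big)^+
\le\sum_t\mathbb E(\widetilde Z_t-a_t)^+=a_0\le\Delta V^n.
$$
Hill [9] proved that independent $[0,1]$-valued variables with optimal stopping value $a_0$ have expected maximum at most $2a_0-a_0^2$. The function $2x-x^2$ increases on $[0,1]$, and $\Delta V^n\le V^1\le1$, so (4) follows. Sharpness is shown in Section 4.1. □

**Remark 3.3** In the sequential assignment problem [7], [12], jobs with values $Z_t$ are assigned on arrival to $T$ ranked workers. Under the optimal threshold policy, the worker of rank $n$ receives a job of mean value $g_0^n$. With hindsight this worker would receive $Z_{(n)}$. For independent nonnegative job values, (3) therefore says that this one policy gives *every* worker at least half of that worker's expected hindsight allocation.

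### 3.2 The dual without a martingale

The mean $\mathbb EZ_{(n)}$ can lie far below $\Delta V^n$, as Section 4.1 shows. Keeping the policy in (1) restores an upper bound.

**Definition 3.4** *The zero-martingale bound is*
$$
U^n=\inf_{\pi\in\Pi_{n-1}}\mathbb E\Big[\max_{t\notin\pi}Z_t\Big].
$$

Clearly $U^n\ge\mathbb EZ_{(n)}$, and $U^n\ge\Delta V^n$ by Lemma 2.3.

**Theorem 3.5** *(a) Let the payoffs be independent, nonnegative and integrable, and let $\pi^\star\in\Pi_{n-1}$ be the optimal policy of Lemma 2.2. For every $T\ge n$,*
$$
U^n\le\mathbb E\Big[\max_{t\notin\pi^\star}Z_t\Big]\le(3n^{1/3}+6)\,\Delta V^n.
$$

*(b) For every $n$ there are independent, bounded, nonnegative payoffs, on at most $3n$ dates, for which $\Delta V^n>0$ and*
$$
U^n\ge\frac{n^{1/3}}{2000}\,\Delta V^n.
$$

The proof is in Section 6. Only the exponent is claimed to be sharp.

**Remark 3.6** The martingale in Definition 3.4 of [15] vanishes when one inner sample is used. Theorem 3.5 thus gives the worst-case order of the relative bias of that algorithm for independent payoffs, exact marginal values and one inner sample. Part (b) shows that no other choice of policy improves the order. It also shows that (3) cannot be obtained by applying a prophet inequality to the undeleted payoffs in (1).

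## 4 Examples

### 4.1 Sharpness, and failure of the reverse inequality

Fix $x\in(0,1)$. Take $n-1$ sure payoffs equal to $1$, then a sure payoff $x$, and finally a payoff that is $1$ with probability $x$ and $0$ otherwise. Then
$$
V^{n-1}=n-1,\qquad V^n=n-1+x,\qquad\mathbb EZ_{(n)}=2x-x^2.
$$
The first inequality in (4) is an equality, and so is the second when $x=1/2$. Letting $x\downarrow0$ shows that the constant in (3) is optimal.

For $n\ge2$, remove one of the initial payoffs. Then $V^{n-1}=n-2+x$ and $V^n=n-2+2x$. Thus $\Delta V^n=x$, while $\mathbb EZ_{(n)}=x^2$. No constant multiple of $\mathbb EZ_{(n)}$ bounds the marginal value from above.

### 4.2 A swing option with volume constraints

Suppose, as in [2], [4], that up to $d$ rights may be used on a given day. We represent such a day by $d$ consecutive dates with the same payoff. The following example adapts the rare-jump martingale used for dependent payoffs by Hill and Kertz [10].

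**Proposition 4.1** *Let $k\ge1$, $n=2^k-1$ and $0<\varepsilon<1$. There is a contract with independent nonnegative daily payoffs and deterministic daily limits for which $\Delta V^n\le1$ and $\mathbb EZ_{(n)}\ge1+k(1-\varepsilon)$.*

*Proof.* There are $k$ stages. Stage $i$ has two days, each with limit $d_i=2^{k-i}$, so that $\sum_i d_i=n$. The first day pays $\varepsilon^{1-i}$ for certain. The second day pays $\varepsilon^{-k}$ with probability $\varepsilon$, which we call a spike, and $0$ otherwise.

If the first $i$ spikes occur, where $0\le i\le k$, then these spikes and the later sure payoffs supply $n$ payoffs of size at least $\varepsilon^{-i}$. Splitting according to the first missing spike gives
$$
\mathbb EZ_{(n)}\ge\sum_{i=0}^{k-1}\varepsilon^i(1-\varepsilon)\varepsilon^{-i}+1=k(1-\varepsilon)+1.
$$

Put $M_t=\varepsilon^{-k}\,\mathbb P(\text{all spikes occur}\mid\mathcal F_t)$ and $\pi=\{t:Z_t>M_t\}$. Until a spike is missed, the sure payoffs equal $M_t$ and are not in $\pi$. If all spikes occur, then $|\pi|=\sum_{j<k}d_j=n-1$. If the first missing spike is in stage $i$, then
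$$
|\pi|\le\sum_{j<i}d_j+2\sum_{j>i}d_j=n-1.
$$
Lemma 2.3 gives $\Delta V^n\le M_0=1$. □

## 5 The proof of Theorem 3.1

We remove the dates one at a time, starting with the first. To make the induction close, we replace the fixed rank $n$ by a random rank with nondecreasing hazard rate.

**Definition 5.1 (Admissible sequence)** *A sequence $D=(D(j))_{j\ge0}$ is admissible if*
$$
D(j)=\prod_{i=1}^j(1-r_i)
$$
*for some $0\le r_1\le r_2\le\dots\le1$ with $r_n=1$.*

Thus $D(j)=\mathbb P(R>j)$ for a random rank $R\in\{1,\dots,n\}$, which we take independent of the payoffs. The fixed rank $n$ corresponds to $r_i=\mathbf 1_{\{i\ge n\}}$.

For $u\ge0$ let
$$
K_t(u)=\#\{m\ge1:g_t^m>u\},\qquad N_t(u)=\#\{s>t:Z_s>u\},
$$
and define
$$
\Gamma_t(D)=\mathbb Eg_t^R=\int_0^\infty\big[1-D(K_t(u))\big]\,du,
\qquad
H_t(D,u)=\mathbb ED(N_t(u)).
$$
The first quantity is the marginal value at rank $R$. The second is the probability that fewer than $R$ of the payoffs after date $t$ exceed $u$.

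The $m$-th largest entry of the list in (2) exceeds $u$ exactly when $K_t(u)+\mathbf 1_{\{Z_t>u\}}\ge m$. The two quantities therefore satisfy parallel identities:
$$
\Gamma_{t-1}(D)=\int_0^\infty\Big[1-\mathbb ED\big(K_t(u)+\mathbf 1_{\{Z_t>u\}}\big)\Big]du, \tag{5}
$$
$$
H_{t-1}(D,u)=\mathbb ED\big(N_t(u)+\mathbf 1_{\{Z_t>u\}}\big). \tag{6}
$$

We first identify an operation that preserves admissibility.

**Lemma 5.2** *Let $D$ be admissible with rates $(r_i)$. Let $w:[0,1]\to[0,1]$ be concave and nonincreasing, with $w(r_1)=1$. Then $\widehat D(j)=D(j)w(r_{j+1})$ is admissible.*

*Proof.* We have $\widehat D(0)=1$. For $r\le r'$, concavity and $w(1)\ge0$ give $(1-r)w(r')\ge(1-r')w(r)$. For $j\ge1$,
$$
\widehat D(j)=D(j-1)(1-r_j)w(r_{j+1}),\qquad\widehat D(j-1)=D(j-1)w(r_j).
$$
The preceding inequality and the monotonicity of $w$ yield
$$
(1-r_{j+1})\widehat D(j-1)\le\widehat D(j)\le(1-r_j)\widehat D(j-1).
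$$
Hence $\widehat D(j)=(1-\hat r_j)\widehat D(j-1)$ for some $\hat r_j\in[r_j,r_{j+1}]$. These rates are nondecreasing, and $\hat r_n=1$. □

The next proposition is the induction step.

**Proposition 5.3** *Let $D$ be admissible and $1\le t\le T$. There are an admissible sequence $\widehat D$ and a random variable $\widetilde Z_t\in[0,Z_t]$, depending only on $Z_t$ and an independent uniform variable, such that*
$$
\mathbb E\max\{\widetilde Z_t,\Gamma_t(\widehat D)\}\le\Gamma_{t-1}(D), \tag{7}
$$
$$
H_{t-1}(D,u)\ge\mathbb P(\widetilde Z_t\le u)\,H_t(\widehat D,u)\qquad\text{for all }u\ge0. \tag{8}
$$

*Proof.* Write $Z=Z_t$ and $K=K_t$, and set
$$
\rho=r_{K(Z)+1},\qquad\bar\rho=\mathbb E\rho,\qquad
q(u)=\mathbb E[\rho\,\mathbf 1_{\{Z>u\}}],\qquad
\beta(r)=\mathbb E(r-\rho)^+ .
$$
The function $q$ is nonincreasing, right-continuous and at most $\bar\rho$. The function $\beta$ is convex and nondecreasing on $[0,1]$, with $\beta(r_1)=0$ and $\beta(1)=1-\bar\rho$.

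*Step 1: a family of candidates.* For $0\le\sigma\le\bar\rho$ define
$$
D^\sigma(j)=D(j)\Big(1-\frac{\beta(r_{j+1})}{1-\sigma}\Big).
$$
If $\bar\rho=1$, then $\beta$ vanishes and we read the fraction as zero. By Lemma 5.2 each $D^\sigma$ is admissible, and $D^\sigma\le D$.

For all $j\ge0$ and $u\ge0$,
$$
r_{j+1}\mathbf 1_{\{Z>u\}}\le(r_{j+1}-\rho)^++\rho\,\mathbf 1_{\{Z>u\}}.
$$
This is an equality when $j=K(u)$. Indeed, $K$ is nonincreasing, so $r_{K(u)+1}\ge\rho$ on $\{Z>u\}$ and $r_{K(u)+1}\le\rho$ on $\{Z\le u\}$.

Since $D(j+\mathbf 1_{\{Z>u\}})=D(j)(1-r_{j+1}\mathbf 1_{\{Z>u\}})$, taking expectations gives
$$
\begin{aligned}
\mathbb ED\big(j+\mathbf 1_{\{Z>u\}}\big)
&\ge D(j)\big(1-\beta(r_{j+1})-q(u)\big)\\
&=(1-\sigma)D^\sigma(j)+(\sigma-q(u))D(j),
\end{aligned} \tag{9}
$$
again with equality when $j=K(u)$.

*Step 2: the choice of $\sigma$.* The function
$$
\gamma(\sigma)=\Gamma_t(D^\sigma)=\Gamma_t(D)+\int_0^{g_t^1}D(K(u))\,\frac{\beta(r_{K(u)+1})}{1-\sigma}\,du
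$$
is continuous and nondecreasing on $[0,\bar\rho]$. Put
$$
s=\inf\{\sigma\in[0,\bar\rho]:q(\gamma(\sigma))\le\sigma\},\qquad c=\gamma(s),\qquad\widehat D=D^s .
$$
The set is not empty, as it contains $\bar\rho$. We claim that
$$
q(u)\ge s\quad\text{for }u<c,\qquad q(u)\le s\quad\text{for }u\ge c. \tag{10}
$$
Right-continuity gives $q(c)\le s$, which proves the second statement. The first is trivial if $s=0$. If $s>0$ and $u<c$, then $\gamma(\sigma)>u$ for all $\sigma<s$ close enough to $s$. For these $\sigma$ we have $q(u)\ge q(\gamma(\sigma))>\sigma$, and we let $\sigma\uparrow s$.

Given $Z$, let $\widetilde Z_t$ equal $Z$ with probability $\rho$, and $\min\{Z,c\}$ otherwise. Then
$$
\mathbb P(\widetilde Z_t>u)=
\begin{cases}\mathbb P(Z>u),&u<c,\\ q(u),&u\ge c.\end{cases}
$$

*Step 3: proof of (7).* Insert the equality case of (9), with $\sigma=s$, into (5). Using $0\le D\le1$ and then (10), we obtain
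$$
\begin{aligned}
\Gamma_{t-1}(D)
&=(1-s)c+\int_0^\infty\Big[s\big(1-D(K(u))\big)+q(u)D(K(u))\Big]du\\
&\ge(1-s)c+\int_0^\infty\min\{s,q(u)\}\,du\\
&=c+\int_c^\infty q(u)\,du
=\mathbb E\max\{\widetilde Z_t,c\}.
\end{aligned}
$$

*Step 4: proof of (8).* The count $N_t(u)$ is independent of $Z$. For $u\ge c$, combining (6), (9), (10) and $D\ge\widehat D$ gives
$$
H_{t-1}(D,u)\ge(1-s)H_t(\widehat D,u)+(s-q(u))H_t(D,u)\ge(1-q(u))H_t(\widehat D,u).
$$
For $u<c$, restricting the expectation in (6) to $\{Z\le u\}$ gives
$$
H_{t-1}(D,u)\ge\mathbb P(Z\le u)H_t(D,u)\ge\mathbb P(Z\le u)H_t(\widehat D,u).
$$
In both cases this is (8). □

*Proof of Theorem 3.1:* Start from $D_0(j)=\mathbf 1_{\{j<n\}}$. For $t=1,\dots,T$, apply Proposition 5.3 to $D_{t-1}$, with a fresh uniform variable, to obtain $D_t$ and $\widetilde Z_t$. The sequences $D_t$ are deterministic, so the variables $\widetilde Z_t$ are independent.

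Put $c_t=\Gamma_t(D_t)$. Then $c_0=\Delta V^n$ and $c_T=0$, and (7) reads $\mathbb E\max\{\widetilde Z_t,c_t\}\le c_{t-1}$. By backward induction, the value of one right on $\widetilde Z_{t+1},\dots,\widetilde Z_T$ is at most $c_t$. In particular $\sup_\tau\mathbb E\widetilde Z_\tau\le\Delta V^n$.

Finally, $H_T(D_T,u)=1$, so iterating (8) gives
$$
\mathbb P(Z_{(n)}\le u)=H_0(D_0,u)\ge\prod_{t=1}^T\mathbb P(\widetilde Z_t\le u)=\mathbb P\big(\max_t\widetilde Z_t\le u\big).\qquad\square
$$

## 6 Proof of Theorem 3.5

### 6.1 The upper bound

Write $g=\Delta V^n$. Let $I_t=\mathbf 1_{\{t\in\pi^\star\}}$ and $m_t=n-\sum_{s\le t}I_s$. The policy has $m_t-1$ rights left after date $t$, and $I_t=1$ exactly when $Z_t>g_t^{m_{t-1}-1}$. We follow the marginal values of further rights along this policy:
$$
S_t^j=g_t^{m_t+j},\qquad j\ge0.
$$
These processes are bounded and nonincreasing in $j$, and $S_0^j\le g$. For any integer $k\ge1$,
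$$
\max_{t\notin\pi^\star}Z_t\le\sum_{t=1}^T(1-I_t)(Z_t-S_t^k)^++\max_tS_t^k. \tag{11}
$$
The next two results bound the two terms.

**Lemma 6.1** *Each $S^j$ is a supermartingale, and*
$$
\mathbb E\sum_{t=1}^T(1-I_t)(Z_t-S_t^k)^+\le(k+1)g.
$$

*Proof.* Condition on $\mathcal F_{t-1}$ and write $m=m_{t-1}$. Let $h^1\ge h^2\ge\dots$ be the ordered list in (2), so that $S_{t-1}^j=\mathbb E_{t-1}h^{m+j}$.

If $I_t=1$, then $Z_t$ is among the first $m-1$ entries, and $h^{m+j}=S_t^j$ for all $j\ge0$. If $I_t=0$, then $(h^{m+j})_{j\ge0}$ is the decreasing rearrangement of $Z_t,S_t^0,S_t^1,\dots$. In both cases
$$
h^{m+j}\ge S_t^j,\qquad
\sum_{j=0}^kh^{m+j}=\sum_{j=0}^kS_t^j+(1-I_t)(Z_t-S_t^k)^+ .
$$
The first relation gives the supermartingale property. Taking expectations in the second and summing over $t$ shows that the expectation in the lemma equals $\sum_{j=0}^kS_0^j\le(k+1)g$. □

**Proposition 6.2** *For every $k\ge1$,*
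$$
\mathbb E\max_tS_t^k\le4\Big(1+\frac{n-1}{k^2}\Big)g.
$$

*Proof.* Consider the average
$$
\Xi_t=\frac1k\sum_{j=1}^k\sqrt{S_t^j}.
$$
It is a nonnegative supermartingale, by Lemma 6.1 and Jensen's inequality. Also $\Xi_t^2\ge S_t^k$ and $\Xi_0^2\le g$.

Given $\mathcal F_{t-1}$, with $m=m_{t-1}$, the variable $\Xi_t$ depends only on $I_t$. The difference between its two possible values telescopes to
$$
\frac1k\Big(\sqrt{g_t^m}-\sqrt{g_t^{m+k}}\Big).
$$
On $\{I_t=1\}$ we have $S_t^0=g_t^{m-1}\ge g_t^m$. Hence
$$
\operatorname{Var}(\Xi_t\mid\mathcal F_{t-1})\le k^{-2}g_t^m\,\mathbb E_{t-1}I_t\le k^{-2}\,\mathbb E_{t-1}[I_tS_t^0]. \tag{12}
$$
Since $S^0$ is a supermartingale,
$$
\mathbb E_{t-1}\big[I_tS_t^0+(m_t-1)S_t^0\big]=(m_{t-1}-1)\mathbb E_{t-1}S_t^0\le(m_{t-1}-1)S_{t-1}^0.
$$
Summing over $t$ gives $\mathbb E\sum_tI_tS_t^0\le(n-1)g$.

Let $M$ be the martingale in the Doob decomposition of $\Xi$, started at $\Xi_0$. Then $0\le\Xi_t\le M_t$, and (12) gives $\mathbb EM_T^2\le g+(n-1)g/k^2$. Doob's inequality $\mathbb E\max_tM_t^2\le4\,\mathbb EM_T^2$ finishes the proof. □

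*Proof of Theorem 3.5(a):* By (11) and the last two results,
$$
\mathbb E\max_{t\notin\pi^\star}Z_t\le\Big(k+5+\frac{4(n-1)}{k^2}\Big)g.
$$
Take $k=\lceil2n^{1/3}\rceil$. □

### 6.2 The lower bound

We construct $k$ stages, using $O(k^3)$ rights, in which the natural exercise threshold is a positive martingale whose logarithm moves by order one at each stage. The expected maximum of this martingale is of order $k$ times its mean. The main task is to show that no other policy avoids this loss.

Fix $k\ge1$, and put $L=3k^2$ and $s_i=k-i+1$. Stage $i$, for $i=1,\dots,k$, consists of the following dates, in this order:

- $4s_i^2$ independent *coins*, each paying $e^{L+4k^2}$ or $0$ with probability $1/2$;
- a *ladder* of $2L+1$ sure payoffs $e^{-L},e^{-L+1},\dots,e^L$.

The number of rights is
$$
n_k=1+kL+2\sum_{i=1}^ks_i^2\le1+5k^3.
$$

Let $B_i$ be the number of positive coins in stage $i$. Put $\xi_i=B_i-2s_i^2$ and $\psi_i=\log\mathbb Ee^{\xi_i/s_i}$, and define
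$$
y_0=\frac1k\sum_{j=1}^ks_j\psi_j,\qquad
y_i=y_0+\sum_{j=1}^i\Big(\frac{\xi_j}{s_j}-\psi_j\Big),\qquad
Y_i=e^{y_i}.
$$
The ratios $Y_i/Y_{i-1}$ are independent with mean one. The value $Y_i$ is known before the $i$-th ladder begins.

**Lemma 6.3** *On every path, $|y_i|\le L$ for all $i$, and*
$$
\sum_{i=1}^k(B_i+L-y_i)=n_k-1. \tag{13}
$$
*Moreover, $\mathbb E\sqrt{Y_iY_j}\le Y_0\,e^{-|i-j|/9}$ for all $i,j$.*

*Proof.* We have $\mathbb Ee^{\theta\xi_i/s_i}=\cosh\big(\theta/(2s_i)\big)^{4s_i^2}$. The inequalities $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ give
$$
\tfrac{23}{48}\le\psi_i\le\tfrac12,\qquad
\mathbb E\sqrt{Y_i/Y_{i-1}}\le e^{1/8-23/96}\le e^{-1/9}.
$$
The last claim follows by independence.

Both $y_0$ and $\sum_{j\le i}\psi_j$ lie in $[0,k/2]$, and $|\xi_j|/s_j\le2s_j$. Therefore $|y_i|\le k/2+k(k+1)\le L$.

The $j$-th increment appears in exactly $s_j$ of the numbers $y_1,\dots,y_k$. By the choice of $y_0$, this gives $\sum_{i=1}^ky_i=\sum_{j=1}^k\xi_j$, which is (13). □

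**Lemma 6.4** *For these payoffs, $\Delta V^{n_k}\le eY_0$.*

*Proof.* Let $\pi$ contain every positive coin and, in ladder $i$, every payoff above $e^{\lceil y_i\rceil}$. It uses $B_i+L-\lceil y_i\rceil$ dates in stage $i$, so $\pi\in\Pi_{n_k-1}$ by (13). The positive martingale $M_t=e\,\mathbb E_tY_k$ equals $eY_i$ throughout ladder $i$. It therefore dominates all payoffs outside $\pi$, and Lemma 2.3 applies. □

**Proposition 6.5** *For these payoffs and every $\pi\in\Pi_{n_k-1}$,*
$$
\mathbb E\max_{t\notin\pi}Z_t\ge\frac{kY_0}{361}.
$$

*Proof.* Put $X=\max_{t\notin\pi}Z_t$. There are $k(2L+1)>n_k-1$ ladder payoffs, so $X\ge e^{-L}$. Let $\lambda_i$ be the least integer $\lambda\ge-L-1$ such that every payoff of stage $i$ outside $\pi$ is at most $e^\lambda$. Then $\lambda_i$ is known at the end of stage $i$, and $X\ge e^{\lambda_i}$.

The policy uses at least $B_i+L-\lambda_i$ dates in stage $i$. If $\lambda_i\le L$, this holds because it has taken every positive coin and the top $L-\lambda_i$ ladder payoffs. Otherwise $\lambda_i=L+4k^2$, and the stated number is not positive. Comparing with (13), we find that on every path
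$$
\sum_{i=1}^k(\lambda_i-y_i)\ge0. \tag{14}
$$

Let $\mathbb E^{(i)}$ denote expectation under the probability measure with density $Y_i/Y_0$. Since $\lambda_i-y_i$ is known at the end of stage $i$, it has the same mean under $\mathbb E^{(i)}$ and $\mathbb E^{(k)}$. Thus (14) gives
$$
\sum_{i=1}^k\mathbb E^{(i)}[\lambda_i-y_i]\ge0. \tag{15}
$$

Next consider the weights $\kappa_i=Y_i/\sum_{j=1}^kY_j$, which sum to one. By Lemma 6.3,
$$
\mathbb E^{(i)}\kappa_i^{-1/2}
\le\sum_{j=1}^k\mathbb E^{(i)}\sqrt{Y_j/Y_i}
=\sum_{j=1}^k\frac{\mathbb E\sqrt{Y_iY_j}}{Y_0}
\le1+\frac2{e^{1/9}-1}\le19.
$$
Jensen's inequality then gives $\mathbb E^{(i)}\log\kappa_i\ge-\log361$.

Applying Jensen's inequality once more, now also to the average over $i$, and using (15), we conclude that
$$
\begin{aligned}
\mathbb EX&\ge\sum_{i=1}^k\mathbb E[\kappa_ie^{\lambda_i}]
=Y_0\sum_{i=1}^k\mathbb E^{(i)}\big[\kappa_ie^{\lambda_i-y_i}\big]\\
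&\ge kY_0\exp\Big(\frac1k\sum_{i=1}^k\mathbb E^{(i)}\big[\log\kappa_i+\lambda_i-y_i\big]\Big)
\ge\frac{kY_0}{361}.\qquad\square
\end{aligned}
$$

*Proof of Theorem 3.5(b):* For $n\le5$, take $n$ sure payoffs equal to $1$. For $n\ge6$, let $k=\lfloor(n/6)^{1/3}\rfloor$, so that $n_k\le n$. Place $n-n_k$ sure payoffs of size $kY_0$ before the $k$ stages. The number of dates is $n+n_k+k-2\le3n$.

Adding the initial dates to the policy of Lemma 6.4 shows that $\Delta V^n\le eY_0$. There are at least $n$ sure positive payoffs, so $\Delta V^n>0$ by (3).

Any policy in $\Pi_{n-1}$ acts deterministically on the initial dates. If it omits one of them, the largest remaining payoff is at least $kY_0$. If it takes them all, it has at most $n_k-1$ rights left, and Proposition 6.5 applies. Hence $U^n\ge kY_0/361$.

Since $361e<1000$ and $U^n\ge\Delta V^n$,
$$
\frac{U^n}{\Delta V^n}\ge\max\Big\{1,\frac k{1000}\Big\}\ge\frac{k+1}{1001}\ge\frac{(n/6)^{1/3}}{1001}\ge\frac{n^{1/3}}{2000}.\qquad\square
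$$
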